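# Sharp Conditions for Containment of Adaptive Metropolis Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bai, Roberts and Rosenthal [4] proved that adaptive Metropolis algorithms with Diminishing Adaptation are ergodic for three classes of targets, the heaviest with tails like $e^{-|x|^m}$. We weaken their hypotheses in all three classes, extend the theorem to polynomial tails, and show that the resulting thresholds are optimal. For example, for a regular radial target on $\mathbb R^d$, every diminishing adaptation of the proposal scale is ergodic if and only if the target has a finite moment of order $d+2$. We also show that an integral test for simultaneous drift conditions is exact.

## 1 Introduction

An adaptive Markov chain Monte Carlo (MCMC) algorithm tunes its transition kernel using its own output. The best known example is the adaptive Metropolis algorithm of Haario et al. [12]. Such a process is no longer Markov, and it may fail to converge even though each kernel preserves the target. General convergence theorems were given in [1, 17, 3]. The theorem of [17] requires *Diminishing Adaptation*, which the user controls, and *Containment*, a stability property which has to be proved.

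Bai et al. [4] derived Containment from simultaneous polynomial drift conditions (their Theorem 5). They verified it for random-walk Metropolis kernels with lighter-than-exponential, exponential or hyperbolic target tails (their Theorem 6). Atchadé and Fort [3] obtained a return-time criterion, and treated hyperbolic tails with Gaussian proposals. Other results concern particular adaptation rules [20, 22, 2], stop adapting outside a compact set [8, 19], prescribe a rate of adaptation [6], or assume that the process is bounded in probability [7]. We know of no earlier theorem covering all diminishing adaptations of random-walk proposals for a polynomially tailed target, and of none showing how far the hypotheses of [4] are necessary.

This paper addresses both points. Our main result, Theorem 3, improves all three parts of Theorem 6 of [4], does without its curvature assumption, and reaches polynomial tails. Four thresholds appear in it, and each is shown to be optimal.

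### 1.1 Preliminaries

Let $\pi$ be a probability measure on a countably generated space $\mathcal X$, and let $\{P_\gamma:\gamma\in\mathcal Y\}$ be a measurable family of Markov kernels with $\pi P_\gamma=\pi$. An *adaptation* is a rule, possibly randomised, for choosing the index $\Gamma_n$ from the past. From a starting point $(x_0,\gamma_0)$ it produces a process $(X_n,\Gamma_n)$, adapted to a filtration $(\mathcal G_n)$, with

$$\mathbb P(X_{n+1}\in\cdot\mid\mathcal G_n)=P_{\Gamma_n}(X_n,\cdot).\tag{1}$$

Each of the following properties is required for all starting points.

- The algorithm is *ergodic* if $\|\mathbb P(X_n\in\cdot)-\pi\|_{\rm TV}\to0$.
- *Diminishing Adaptation* holds if $\sup_x\|P_{\Gamma_{n+1}}(x,\cdot)-P_{\Gamma_n}(x,\cdot)\|_{\rm TV}\to0$ in probability.
- *Containment* holds if, for each $\epsilon>0$, the sequence $M_\epsilon(X_n,\Gamma_n)$ is bounded in probability, where $M_\epsilon(x,\gamma)=\inf\{k\ge1:\|P_\gamma^k(x,\cdot)-\pi\|_{\rm TV}\le\epsilon\}$.

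**Theorem 1** ([17]). *An adaptive algorithm satisfying Diminishing Adaptation and Containment is ergodic.*

Call the family $\{P_\gamma\}$ *safe* if every adaptation satisfying Diminishing Adaptation is ergodic.

### 1.2 Organisation of the Paper

Section 2 gives the integral test for general kernels. Section 3 states the main theorem, followed by the examples which show that it is sharp. The proofs are collected in Section 4.

## 2 Ergodicity via a Simultaneous Drift Condition

A *rate* is a nondecreasing function $\phi:[1,\infty)\to(0,\infty)$ such that $\phi(v)/v$ is nonincreasing. It is *regular* if, for large $v$, it is $C^1$ and $v\phi'(v)/\phi(v)$ is monotone. Say that $\{P_\gamma\}$ has *simultaneous drift at rate $\phi$* if the following two conditions hold for some set $\mathcal C$.

**B1:** There are $\ell\ge1$, $\delta\in(0,1)$ and probability measures $\nu_\gamma$ with $P_\gamma^\ell(x,\cdot)\ge\delta\nu_\gamma$ for all $x\in\mathcal C$ and all $\gamma$.

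**B2:** There are $b\in(0,\infty)$ and $V:\mathcal X\to[1,\infty)$, bounded on $\mathcal C$, such that $\phi(V)\ge b$ off $\mathcal C$ and

$$P_\gamma V\le V-\phi(V)+b\,\mathbb I_{\mathcal C}\quad\text{for all }\gamma.\tag{2}$$

The relevant condition on the rate is

$$\int_1^\infty\frac{dv}{v\phi(v)}<\infty.\tag{3}$$

**Theorem 2.** (i) *Suppose that $\{P_\gamma\}$ has simultaneous drift at a rate satisfying (3). Then for every adaptation and every $M\ge1$,*

$$\sup_n\mathbb P(V(X_n)\ge M)\le\frac{V(x_0)+b}{M}+b\int_M^\infty\frac{dv}{v\phi(v)},\tag{4}$$

*and Containment holds. In particular the family is safe.*

(ii) *Let $\phi$ be a regular unbounded rate for which (3) fails. In every dimension there is a family of random-walk Metropolis kernels which has simultaneous drift at rate $\phi$, with $\pi(V)<\infty$, and is not safe.*

The two parts are proved in Sections 4.1 and 4.7.

**Remark 1.** Theorem 5(iii) of [4] is the case $\phi(v)=cv^\alpha$, whereas (3) allows $\phi(v)\asymp(\log v)^{1+\epsilon}$. Theorem 5(iv) of [4] allows weaker drift, but assumes that $V(X_n)$ is bounded in probability. Part (ii), with $\phi(v)=1+\log v$, shows that this assumption cannot be deleted.

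**Remark 2.** Theorem 2.1 of Atchadé and Fort [3] assumes, besides uniform convergence and drift conditions, a return-time moment $\mathbb E\,r(\tau_{\mathcal C})$ with $\sum1/r(n)<\infty$. If $r$ is the inverse of $v\mapsto\int_1^vdu/\phi(u)$, as in [9], their series condition is (3). Thus the sufficiency of (3) is essentially due to them. Theorem 2 adds the bound (4), a direct proof, and the necessity of (3), which confirms their belief that the criterion is close to optimal.

## 3 Ergodicity of Adaptive Metropolis Algorithms

### 3.1 General Families of Proposals

Now let $\mathcal X=\mathbb R^d$, and write $\pi(x)$ for the target density. From $x$, the kernel $P_\gamma$ proposes $y=x+z$, where $z$ has law $Q_\gamma$ and density $q_\gamma$. It accepts with probability $\alpha(x,y)=1\wedge\pi(y)/\pi(x)$. The following two assumptions are in force from now on.

**Assumption 1** (Target). *The density $\pi$ is bounded, is bounded away from zero on compact sets, and tends to zero at infinity.*

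**Assumption 2** (Proposals). *Each $q_\gamma$ is even, and there are $\iota,\zeta>0$ with $q_\gamma(z)\ge\iota$ for all $|z|\le\zeta$ and all $\gamma$.*

Write $\pi\propto e^{-U}$ with $U\ge1$. When it exists, $\Sigma_\gamma$ is the covariance matrix of $Q_\gamma$.

**Definition 1** (Round proposals). *For $K\ge1$, the proposals are $K$-round if $q_\gamma(z)\ge q_\gamma(z')$ for all $\gamma$ whenever $|z'|\ge K|z|$.*

Mixtures of centred Gaussian or Student densities are $K$-round if their scale matrices have condition number at most $K^2$. The overall scales are unrestricted.

**Definition 2** (Regular radial target). *The target is regular radial if $\pi(x)=f(|x|)$ where, for large $r$, $f$ is $C^1$ and $p(r)=-rf'(r)/f(r)$ is monotone.*

In the next theorem, the conditions on $U$ and its derivatives are needed only for large $|x|$.

**Theorem 3.** *Under any one of the following conditions, every adaptation satisfies Containment, and hence every adaptive Metropolis algorithm with Diminishing Adaptation is ergodic.*

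(i) *(No smoothness.)*

$$\liminf_{|x|\to\infty}\ \inf_\gamma\int\log^+\frac{\pi(x+z)}{\pi(x)}\,q_\gamma(z)\,dz>\frac1e.\tag{5}$$

(ii) *(Exponential and hyperbolic tails.) $U$ is $C^2$, and for some $m\in(0,1]$ and $c>0$ we have $U\ge c|x|^m$, $|\nabla U|\ge c|x|^{m-1}$, $\nabla^2U=O(|x|^{m-2})$ and*

$$\sup_\gamma Q_\gamma(|z|>R)=o(R^{-k})\quad\text{as }R\to\infty,\qquad k=\frac{4(1-m)}{2-m}.\tag{6}$$

(iii) *(Polynomial and intermediate tails.) $U$ is $C^3$, with $0<|\nabla U|\to0$, $\nabla^2U=O(|\nabla U|^2)$ and $\nabla^3U=o(|\nabla U|^2)$. The function $|z|^2$ is uniformly integrable under $\{Q_\gamma\}$. The exponent $p=\liminf U(x)/\log|x|$ lies in $(2,\infty]$, and*

$$\limsup_{|x|\to\infty}\ \sup_\gamma\frac{\operatorname{tr}(\Sigma_\gamma\nabla^2U)}{\langle\nabla U,\Sigma_\gamma\nabla U\rangle}<1-\frac2p.\tag{7}$$

(iv) *(Unrestricted scales.) The proposals are $K$-round for some $K$, and $U$ is $C^2$, with $\langle x,\nabla U\rangle\to\infty$ and $\nabla^2U=O(|\nabla U|/|x|)$.*

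(v) *(Unrestricted scales, polynomial tails.) The proposals are $1$-round, the target is regular radial, and $\int|x|^{d+2}\pi(x)\,dx<\infty$.*

The proof occupies Sections 4.2–4.4.

**Remark 3.** Part (i) contains parts (i) and (ii) of Theorem 6 of [4]. In the notation of that paper, its Section 5.7 shows that $\log(\pi(x+z)/\pi(x))\ge\beta\epsilon|z|/3$ for $-z$ in the cone $C_{\delta,\Delta}(x/|x|,\epsilon)$ and $|x|$ large. Here $\Delta<\infty$, as the proof there requires. Its Assumption 4 therefore makes the left side of (5) at least $(e+1)/(e-1)$. For lighter-than-exponential tails $\beta$ is arbitrary, and the left side is infinite.

Part (i) also applies to discontinuous heavy-tailed targets. Suppose that $U\asymp|x|^m$ and $q_\gamma(z)\ge c(1+|z|)^{-d-\eta}$ with $0<\eta<m$. For small $\epsilon$, proposals landing in $\{|y|\le\epsilon|x|\}$ contribute at least a multiple of $|x|^{m-\eta}$ to (5).

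**Remark 4.** Part (ii) contains Theorem 6(iii) of [4], which requires a common compact support for the proposals. It also covers the Gaussian families of [3, Proposition 3.5]. Both results follow [10] in assuming the curvature condition, namely that $\nabla U(x)$ makes a uniformly acute angle with $x$. Part (ii) does not. For the targets of these two results, part (iv) shows that round proposals need no bound on their tails or scales.

The closest predecessors of (iv) are the scale-dependent drift estimates of [20, 22] for lighter-than-exponential targets, and those of [2], which include heavier tails in one dimension. For a single kernel, polynomial tails were studied by Jarner and Roberts [14].

### 3.2 Specific Families and Necessity of the Conditions

Let $\mathcal N_\sigma$ be the $N(0,\sigma^2I)$ density, and let $B(x,\epsilon)$ be the open ball with centre $x$ and radius $\epsilon$. For $\gamma\in\mathbb R^d$, let $u_{\gamma,\epsilon}$ be the average of the uniform densities on $B(\gamma,\epsilon)$ and $B(-\gamma,\epsilon)$.

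**Example 1.** Let $d\ge2$, $\pi\propto e^{-|x|}$ and $0<\beta<1/e$. For $\gamma\in\mathbb R^d$ put $q_\gamma=\epsilon\mathcal N_\sigma+(1-\epsilon)u_{\gamma,\epsilon}$, where $\sigma$ is determined by $\epsilon\int(z_1)_+\mathcal N_\sigma(z)\,dz=\beta$.

**Proposition 1.** *In Example 1 the left side of (5) is at least $\beta$, but for small $\epsilon$ the family is not safe. Hence the constant $1/e$ cannot be lowered.*

**Example 2.** Let $d\ge2$, $0<m<1$ and $\pi\propto e^{-|x|^m}$. For $\gamma\in\mathbb R^d$ put $q_\gamma=(1-w_\gamma)\mathcal N_1+w_\gamma u_{\gamma,1}$, where $w_\gamma=\min(\frac12,4d|\gamma|^{-k})$ and $k$ is as in (6).

**Proposition 2.** *In Example 2, $\sup_\gamma Q_\gamma(|z|>R)=O(R^{-k})$, but the family is not safe. Hence $o$ cannot be replaced by $O$ in (6).*

For $m=1$ the same conclusion follows from Example 1. Both examples also show that roundness cannot be omitted from (iv).

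**Example 3.** Let $d\ge2$, and let $\pi\propto(1+|x|^2/\nu)^{-(d+\nu)/2}$ be the Student density with $\nu>0$ degrees of freedom. Fix $a>0$ and $\kappa\ge1$. The proposals are all $N(0,\Sigma)$ with $aI\le\Sigma\le\kappa aI$.

**Proposition 3.** *The following are equivalent in Example 3: the family is safe; condition (7) holds; $\nu>(d-1)(\kappa-1)$.*

Thus keeping the proposal covariance in a compact set does not ensure ergodicity. Propositions 1–3 are proved in Section 4.6.

**Example 4.** Let $d\ge1$, let $\pi$ be regular radial, and fix $\theta\in(0,1)$. The proposals are $q_\sigma=\theta\mathcal N_1+(1-\theta)\mathcal N_\sigma$ for $\sigma>0$, so that only a scale is adapted.

**Theorem 4.** *The family in Example 4 is safe if and only if $\int|x|^{d+2}\pi(x)\,dx<\infty$.*

This is proved in Section 4.7. For Student targets the condition is $\nu>d+2$.

**Remark 5.** The non-ergodic adaptations constructed below are randomised, and they diminish in probability, as in the definition used in [17, 4]. We do not claim that the thresholds remain necessary when adaptation diminishes almost surely, or for a particular rule such as that of [12].

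## 4 Proofs of the Results

### 4.1 Proof of Theorem 2(i)

Put $a_0=M$, $a_{k+1}=a_k+\phi(a_k)$ and $h_k=1\wedge(V/a_k)$. We claim that

$$P_\gamma h_k\le h_{k+1}+b/a_k.$$

This is clear where $V\ge a_{k+1}$. Elsewhere,

$$\phi(V)/V\ge\phi(a_{k+1})/a_{k+1}\ge1-a_k/a_{k+1},$$

so (2) gives $P_\gamma V/a_k\le V/a_{k+1}+b/a_k$, proving the claim. By (1) and induction,

$$\mathbb P(V(X_n)\ge M)\le\mathbb E\,h_0(X_n)\le h_n(x_0)+b\sum_{k<n}1/a_k.$$

For $v\ge a_k$ we have $\phi(v)\le v\phi(a_k)/a_k$. Therefore

$$\int_{a_k}^{a_{k+1}}\frac{dv}{v\phi(v)}\ge\frac{a_k}{\phi(a_k)}\Big(\frac1{a_k}-\frac1{a_{k+1}}\Big)=\frac1{a_{k+1}},$$

and (4) follows.

It remains to show that convergence is uniform on sublevel sets of $V$, which is a standard coupling argument. Fix $\gamma$ and write $P=P_\gamma$. Let $d_n(x,y)=\|P^n(x,\cdot)-P^n(y,\cdot)\|_{\rm TV}$, $S_N=\sum_{n<N}d_n$ and $s=\sup_{\mathcal C\times\mathcal C}S_N\le N$.

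By B2, the function $\bar V(x,y)=V(x)+V(y)$ satisfies $(P\otimes P)\bar V\le\bar V-\phi(1)$ off $\mathcal C\times\mathcal C$. Two independent copies of the chain therefore reach $\mathcal C\times\mathcal C$ in mean time at most $\bar V/\phi(1)$. Since $S_N\le1+(P\otimes P)S_N$, optional stopping gives $S_N\le s+\bar V/\phi(1)$.

On $\mathcal C$, write $P^\ell=\delta\nu_\gamma+(1-\delta)\tilde P$, so that $(1-\delta)\tilde PV\le V+\ell b$. On $\mathcal C\times\mathcal C$ we have $S_N\le\ell+(1-\delta)(\tilde P\otimes\tilde P)S_N$. Hence

$$s\le\ell+(1-\delta)s+2\big(\sup\nolimits_{\mathcal C}V+\ell b\big)/\phi(1).$$

Thus $s\le s_0$ for a constant $s_0$ independent of $N$ and $\gamma$. As $d_n$ is nonincreasing in $n$ and $\pi P=\pi$,

$$\|P_\gamma^N(x,\cdot)-\pi\|_{\rm TV}\le\int\Big(1\wedge\frac{s_0+\bar V(x,y)/\phi(1)}N\Big)\pi(dy).$$

By dominated convergence this tends to zero, uniformly in $\gamma$ and in $x\in\{V\le M\}$. Together with (4), this is Containment. □

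### 4.2 Proof of Theorem 3(i)–(iii)

From now on $r=|x|$ and $\hat x=x/r$. The letters $c$ and $C$ denote positive constants which do not depend on $x$ or $\gamma$ and may change from line to line. Estimates are for all sufficiently large $r$, uniformly in $\gamma$.

**Lemma 1.** *Let $V\ge1$ be locally bounded, with $V\to\infty$ at infinity and $\pi V$ bounded. Let $\phi$ be an unbounded rate. If $P_\gamma V\le V-\phi(V)$ for all $\gamma$ outside a compact set, then the family has simultaneous drift at rate $\phi$.*

*Proof:* We have $P_\gamma V(x)\le V(x)+\sup(\pi V)/\pi(x)$, so (2) holds with some $b$ and some closed ball $\mathcal C$. Enlarge $\mathcal C$ until $\phi(V)\ge b$ outside it. For $x\in\mathcal C$, every $P_\gamma(x,dy)$ dominates the same kernel $c\,\mathbb I(y\in\mathcal C,\,|y-x|\le\zeta)\,dy$. Iterating this kernel along the segment from $x$ to the centre of $\mathcal C$ gives B1, as in [18, Theorem 2.2]. □

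By Theorem 2(i), it suffices in each case to find such a $V$ with a rate satisfying (3). Put

$$\Delta(z)=U(x+z)-U(x),\qquad\Theta(z)=\Delta(z)+\Delta(-z).$$

*Proof of (i):* Take $V=U^{1+\eta}$ with $0<\eta<1$, and write $U=U(x)$. If $\Delta\le0$, the proposal is accepted and $(U+\Delta)^{1+\eta}-U^{1+\eta}\le U^\eta\Delta$. If $\Delta>0$, then $(U+\Delta)^\eta\le U^\eta e^{\eta\Delta}$, so

$$e^{-\Delta}\big[(U+\Delta)^{1+\eta}-U^{1+\eta}\big]\le(1+\eta)U^\eta\Delta e^{-(1-\eta)\Delta}\le\frac{1+\eta}{(1-\eta)e}U^\eta.$$

Consequently,

$$P_\gamma V-V\le U^\eta\Big(\frac{1+\eta}{(1-\eta)e}-\int(-\Delta)_+\,q_\gamma\Big).$$

By (5), for small $\eta$ this is at most $-cV^{\eta/(1+\eta)}$. □

For (ii)–(iv) we use $V=e^{sU}$ with $0<s<1$, as in [18, 13], and pair $z$ with $-z$, as in [15]. With $\psi(u)=e^{-u_+}(e^{su}-1)$,

$$\frac{P_\gamma V(x)}{V(x)}-1=\int\psi(\Delta(z))\,q_\gamma(z)\,dz.\tag{8}$$

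The function $\psi$ is $C^1$, with $|\psi|\le1$, $|\psi'|\le1$ and $\psi'(0)=s$. It satisfies

$$\psi(u)+\psi(-u)=-(1-e^{-s|u|})(1-e^{-(1-s)|u|}).$$

Hence

$$\psi(\Delta(z))+\psi(\Delta(-z))\le-(1-e^{-s|\Delta(z)|})(1-e^{-(1-s)|\Delta(z)|})+\min(2,|\Theta(z)|).\tag{9}$$

*Proof of (ii):* Take $s=1/2$ and $R=r^{1-m/2}$. For $|z|\le r/2$ we have $|\Theta(z)|\le C|z|^2/R^2$, and $R\le r/2$. Since $k<2$, (6) gives

$$\int\min(2,|\Theta|)\,q_\gamma\le\frac C{R^2}\int_0^Rt\,Q_\gamma(|z|>t)\,dt=o(R^{-k})=o(r^{2m-2}).$$

The set $\{|z|\le\zeta:\langle\nabla U(x),z\rangle\ge\zeta|\nabla U(x)|/2\}$ has fixed positive volume. On it, $q_\gamma\ge\iota$ and $\Delta\ge cr^{m-1}$. By (8) and (9),

$$P_\gamma V\le V-cr^{2m-2}V\le V-V^{1/2},$$

where the last step uses $U\ge cr^m$. □

*Proof of (iii):* Choose $s\in(2/p,1)$ and $\eta>0$ so that the ratio in (7) is eventually at most $1-s-\eta$. Let $g=|\nabla U(x)|$.

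The function $1/|\nabla U|$ has bounded gradient outside a ball. It follows that $g\ge c/r$, and that $|\nabla U(x+z)|\le2g$ for $|z|\le c/g$. Thus $\min(2,|\Theta(z)|)\le Cg^2|z|^2$ for every $z$. By (9) and uniform integrability, the region $|z|>L$ contributes at most $\epsilon_Lg^2$ to (8), where $\epsilon_L\to0$ as $L\to\infty$.

For fixed $L$, uniformly in $|z|\le L$, we have $\Delta(z)=\langle\nabla U,z\rangle+O(g^2)$ and $\Theta(z)=\langle z,\nabla^2U\,z\rangle+o(g^2)$. Adding and subtracting $\psi(-\Delta(z))$ gives

$$\psi(\Delta(z))+\psi(\Delta(-z))=-s(1-s)\langle\nabla U,z\rangle^2+s\langle z,\nabla^2U\,z\rangle+o(g^2).$$

Integrate, and let first $r$ and then $L$ tend to infinity. Since $\Sigma_\gamma\ge cI$ by Assumption 2,

$$\frac{P_\gamma V}V-1\le\frac s2\Big[\operatorname{tr}(\Sigma_\gamma\nabla^2U)-(1-s)\langle\nabla U,\Sigma_\gamma\nabla U\rangle\Big]+o(g^2)\le-cg^2\le-cr^{-2}.$$

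Finally $V\ge r^{s'}$ for some $s'>2$, so $P_\gamma V\le V-cV^{1-2/s'}$. □

### 4.3 Proof of Theorem 3(iv)

Take $s=1/2$, and define $\zeta'>\zeta$ by $\operatorname{Vol}B(0,\zeta')=2/\iota$. By roundness, each nonempty set $E=\{q_\gamma>t\}$ with $t>0$ is symmetric and satisfies

$$B(0,R)\subset E\subset\{|z|\le KR\},\qquad R=K^{-1}\sup_{z\in E}|z|<\infty.$$

If $\iota/2<t<\iota$, then $R\in[\zeta/K,\zeta']$. Put $\Psi(E)=\int_E\psi(\Delta(z))\,dz$. We show that $\Psi(E)\le0$ for all $R>0$, and that $\Psi(E)\le-cr^{-2}$ for $R\in[\zeta/K,\zeta']$. Integrating over $t$ in (8) then gives $P_\gamma V\le V-cr^{-2}V$. This is at most $V-V^{1/2}$, because $U/\log r\to\infty$.

Let $g=|\nabla U(x)|$ and $\xi=\nabla U(x)/g$, and note that $gr\to\infty$. By Gronwall's inequality, there is $\epsilon\in(0,\frac12)$ such that

$$|\nabla U(x+z)-\nabla U(x)|\le g/4,\qquad\|\nabla^2U(x+z)\|\le Cg/r\qquad(|z|\le\epsilon r).$$

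For $\rho\le\epsilon r$, the cap $A_\rho=\{|z|<\rho:\langle z,\xi\rangle\le-\rho/2\}$ has volume $c\rho^d$, and $\Delta\le-g\rho/4$ on it. We also use that $\psi\le0$ on $(-\infty,0]$ and $\psi(u)\le e^{-u/2}$ for $u>0$. The constant $L\ge4$ is fixed in the first case below.

*Case 1: $L/g<R\le\epsilon r/K$.* The cap $A_R$ contributes at most $-cR^d$ to $\Psi(E)$. Within $\{|z|\le KR\}$, $\Delta$ increases at rate at least $3g/4$ along lines parallel to $\xi$. So the positive part of the integrand contributes at most $CR^{d-1}/g\le CR^d/L$. These constants do not depend on $L$. Fix $L$ so large that $\Psi(E)\le-cR^d$.

*Case 2: $R\le L/g$.* Here $KR\le\epsilon r$, since $gr\to\infty$. Apply (9), keeping its negative term only on $A_R$. This gives

$$\Psi(E)\le-cg^2R^{d+2}+CgR^{d+2}/r\le-cg^2R^{d+2}.$$

Cases 1 and 2 give the required bound for $R\in[\zeta/K,\zeta']$.

*Case 3: $R>\epsilon r/K$.* Let $S=\{y:U(y)\le U(x)-1\}$ and $\Lambda=\inf_{y\notin S}\langle y,\nabla U(y)\rangle$. Any fixed ball lies in $S$ for large $r$. Hence $\Lambda\to\infty$, and $S$ is star-shaped, say $S=\{t\omega:|\omega|=1,\ 0\le t\le t_\omega\}$.

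For $t\ge t_\omega$ we have $U(t\omega)-U(x)\ge-1+\Lambda\log(t/t_\omega)$. Therefore

$$\int_{t_\omega}^\infty e^{-(U(t\omega)-U(x))/2}\,t^{d-1}dt\le Ct_\omega^d/\Lambda.$$

Put $T=r+KR$. Only rays with $t_\omega\le T$ meet $(x+E)\setminus S$, so

$$\Psi(E)\le C\Lambda^{-1}\operatorname{Vol}(S\cap B(0,T))-c\operatorname{Vol}(S\cap B(x,R)).$$

It suffices to bound the first volume by a constant times the second. If $R\le2r$, the first is at most $Cr^d$, while $S\cap B(x,R)$ contains $x+A_{\epsilon r/K}$. If $R>2r$, then $B(0,R/2)\subset B(x,R)$ and $T\le(2K+1)R/2$. Since $S$ is star-shaped, the ratio of the volumes is then at most $(2K+1)^d$. □

### 4.4 Proof of Theorem 3(v)

Here outward and inward moves are paired by inversion in the sphere through $x$. The Jacobian of this map is the source of the moment of order $d+2$.

**Lemma 2.** *Let $\lambda:\mathbb R\to\mathbb R$ be concave and nondecreasing, and put $v(r)=r^2e^{\lambda(\log r)}$, $v(0)=0$. Suppose that $\pi(x)=f(|x|)$, that $r^{2d}f(r)v(r)$ is eventually nonincreasing, and that the proposals are $1$-round. Then, for large $r$,*

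$$\int v(|y|)\,P_\gamma(x,dy)\le v(r)-ce^{\lambda(\log r)}.\tag{10}$$

*Proof:* Write $q_\gamma(z)=\bar q(|z|)$ with $\bar q$ nonincreasing. Since $f$ eventually decreases to zero, all proposals with $|y|\le r$ are accepted.

For $|y|=\rho r$ with $\rho>1$, let $u=y/\rho^2$. Then

$$|u|=r/\rho,\qquad du=\rho^{-2d}dy,\qquad|y-x|=\rho|u-x|.$$

Concavity of $\lambda$ gives $v(\rho r)v(r/\rho)\le v(r)^2$. Hence

$$\frac{f(\rho r)}{f(r)}\big(v(\rho r)-v(r)\big)\le\rho^{-2d}\Big(v(r)-\frac{v(r)^2}{v(\rho r)}\Big)\le\rho^{-2d}\big(v(r)-v(|u|)\big).$$

Changing variables in the contribution of the outward moves, we obtain

$$\int v(|y|)P_\gamma(x,dy)-v(r)\le-\int_{|u|<r}\big(v(r)-v(|u|)\big)\Big[\bar q(|u-x|)-\bar q\Big(\frac r{|u|}|u-x|\Big)\Big]du.\tag{11}$$

The integrand is nonnegative. Keep only the points $u=x+t\omega$ with $|\omega|=1$, $\langle\omega,\hat x\rangle\le-\frac12$ and $\zeta/2\le t\le\zeta'$. With $\epsilon=\zeta/(8r)$, these satisfy $|u|\le(1-\epsilon)r$. Thus $v(r)-v(|u|)\ge\epsilon v(r)$ and $r/|u|\ge1+\epsilon$.

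We have $\bar q\ge\iota$ on $[0,\zeta]$ and $\bar q\le\iota/2$ on $[\zeta',\infty)$. Therefore

$$\int_{\zeta/2}^{\zeta'}\big[\bar q(t)-\bar q((1+\epsilon)t)\big]\frac{dt}t=\Big(\int_{\zeta/2}^{(1+\epsilon)\zeta/2}-\int_{\zeta'}^{(1+\epsilon)\zeta'}\Big)\bar q(t)\frac{dt}t\ge\frac\iota2\log(1+\epsilon).$$

So the integral in (11) is at least $c\epsilon^2v(r)$, which proves (10). □

*Proof of (v):* Put $e_0(t)=p(e^t)-2d-2$. The moment condition says that $\int^\infty\exp(-\int^te_0)\,dt<\infty$. Since $e_0$ is eventually monotone, either it has a limit in $(0,\infty]$ or it decreases to zero. In the first case let $\lambda'$ be a small positive constant. In the second let $\lambda'(t)=e_0(t\vee t_0)$ with $t_0$ large.

In both cases $\lambda$ is concave, $0\le\lambda'\le1$, $\lambda'\le e_0$ eventually, and $\int_0^\infty e^{-\lambda}<\infty$. So Lemma 2 applies. The function $V=1+v(|x|)$ has $\pi V$ bounded, and $V\le r^4$ eventually. Hence Lemma 1 applies with the rate $\phi(w)=ce^{\lambda(\frac14\log w)}$, which satisfies (3). □

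### 4.5 A Criterion for Non-Ergodicity

For a nondecreasing function $W$ and a constant $A\ge1$, let $W_\rho(t)=W(t)$ for $t\le\rho$, and $W_\rho(t)=AW(\rho)$ for $t>\rho$.

**Lemma 3.** *Suppose that each $Q_\gamma$ has finite variance, and that $\inf_\gamma q_\gamma$ is bounded away from zero on compact sets. Let $x\mapsto\gamma(x)$ be measurable, and put $\bar P(x,\cdot)=P_{\gamma(x)}(x,\cdot)$. Let $W:[0,\infty)\to(0,\infty)$ be nondecreasing and unbounded. Suppose that, for some $A$ and $r_0$,*

$$\int W_\rho(|y|)\,\bar P(x,dy)\ge W(r)\quad\text{whenever }r_0\le r\le\rho.\tag{12}$$

*Assume also one of the following:*

(a) $\sum_k1/W(k)=\infty$;

(b) $\sum_k1/W(\sqrt k)=\infty$, *and $U$ is $C^1$ with $\nabla U=O(1/r)$ for large $r$.*

*Then the family is not safe.*

If $W(2t)\le AW(t)$ for all $t$, then $W_\rho(t)\ge W(t\wedge2\rho)$. In that case (12) follows from

$$\int W(|y|\wedge2r)\,\bar P(x,dy)\ge W(r)\quad\text{for large }r.\tag{13}$$

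The proof lines up excursions so that they are all in progress at one prescribed time. This idea comes from the counterexamples of Pemantle and Rosenthal [16, Section 3].

*Proof:* Fix an index $\gamma_*$ and let $P=P_{\gamma_*}$.

*Step 1: $P$ returns slowly.* Put $\rho_k=L(1+k)$ in case (a), and $\rho_k=L\sqrt{1+k}$ in case (b). By monotonicity, $\sum1/W(\rho_k)=\infty$ for each $L$. We claim that, for all large $L$,

$$P^k(x,\{|y|>r/2\})\ge\tfrac12\quad\text{whenever }r\ge\rho_k.\tag{14}$$

In case (a) this is Markov's inequality, since $\mathbb E|X_k-x|\le Ck$.

In case (b), $1-\alpha(y,y+z)\le C|z|/|y|$ for large $|y|$ and all $z$. By symmetry of the proposal, the mean displacement from $y$ is $O(1/|y|)$. Until the chain leaves $B(x,r/2)$, the increments of $|X_n-x|^2$ therefore have conditional mean at most $C$. So the chain leaves this ball by time $k$ with probability at most $Ck/r^2$, which gives (14).

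*Step 2: unrestricted adaptation travels far.* We claim that for each $R$ there are a horizon $N$ and an adaptation such that $\mathbb P(|X_N|>R)>1/8$ when $X_0\sim\pi$. Suppose this fails for some $R$, which we may take larger than $r_0$.

Choose $L\ge2R$ so that (14) holds and $W(L)>W(R)$. Put $H(y)=(W(|y|)-W(R))_+$ and $H_\rho(y)=(W_\rho(|y|)-W(R))_+$. For $\rho\ge L$ and $r\le\rho$,

$$\bar PH_\rho(x)\ge H(x)+c\,\mathbb I(r\le R),\tag{15}$$

with $c$ independent of $\rho$. For $r>R$ this follows from (12). For $r\le R$ we have $H(x)=0$, while $\bar P(x,\{L\le|y|\le2L\})$ is bounded away from zero.

Fix $N$. Let $\tau$ be the first $n\le N$ with $|X_n|>\rho_{N-n}$, and put $\tau=\infty$ if there is none. Use $\Gamma_n=\gamma(X_n)$ for $n<\tau$, and $\Gamma_n=\gamma_*$ afterwards. By (14) and our supposition,

$$\mathbb P(\tau\le N)\le2\,\mathbb P(|X_N|>R)\le\tfrac14.$$

Hence $\mathbb P(\tau>n,\ |X_n|\le R)\ge5/8$ for each $n\le N$.

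Put $Y_0=0$. For $n<N$, let $Y_{n+1}=H_{\rho_{N-n}}(X_{n+1})/W(\rho_{N-n})$ if $n<\tau$, and $Y_{n+1}=Y_n$ otherwise. Then $Y_N\le A$, and $Y_n\le H(X_n)/W(\rho_{N-n})$ on $\{\tau>n\}$. By (15),

$$A\ge\mathbb E\,Y_N\ge\frac{5c}8\sum_{k=1}^N\frac1{W(\rho_k)}.$$

This is false for large $N$, so the claim holds.

*Step 3: making the adaptation diminish.* The Metropolis kernel $P$ is $\pi$-irreducible and aperiodic. Such a kernel is Harris recurrent, so $\mu P^n\to\pi$ in total variation for every initial law $\mu$ [21]. Fix a starting point $(x_0,\gamma_*)$ and a value of $L$ for which (14) holds.

We build the adaptation in stages $j=1,2,\dots$. In stage $j$, define successively for $i=1,\dots,j$ the radius

$$R_i=\max(2j,\ \rho_{N_1+\dots+N_{i-1}}),$$

and take the horizon $N_i$ and the adaptation which Step 2 provides for $R_i$.

The stage consists of a waiting period followed by consecutive windows of lengths $N_j,\dots,N_1$. Draw $J$ uniformly from $\{1,\dots,j\}$, independently of the past. Run the $J$th adaptation in the window of length $N_J$, and use $\gamma_*$ at all other times. The waiting period has a deterministic positive length, chosen so that the law of the state at its end is within $1/16$ of $\pi$.

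Given $J=i$, the law at the start of the chosen window is still within $1/16$ of $\pi$. At the end of that window, $|X|>R_i$ with probability at least $1/16$. The remaining time is $N_1+\dots+N_{i-1}$. By (14), $|X|>j$ at the end of the stage with probability at least $1/32$. So $(X_n)$ is not tight, and the algorithm is not ergodic.

Use the same schedule from every starting point. At every time $n\ge1$ in stage $j$ we have $\mathbb P(\Gamma_n\ne\gamma_*)\le1/j$, so Diminishing Adaptation holds. □

All four examples satisfy the hypotheses on the proposals in Lemma 3.

### 4.6 Proofs of Propositions 1–3

*Proof of Proposition 1:* Let $Z\sim\mathcal N_\sigma$. The quantity $\epsilon\,\mathbb E(r-|x+Z|)_+$ is at most $\beta$, since $|x+Z|\ge r+\langle\hat x,Z\rangle$. It tends to $\beta$ by dominated convergence. This gives the assertion about (5).

Choose $\gamma(x)\perp x$ measurably, with $|x\pm\gamma(x)|=r+1$. A proposal from $u_{\gamma(x),\epsilon}$ increases the radius by an amount in $[1-\epsilon,1+\epsilon]$. Hence

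$$\int(|y|\wedge2r)\,\bar P(x,dy)-r\ge(1-\epsilon)^2e^{-1-\epsilon}-\beta,$$

which is positive for small $\epsilon$. Thus (13) holds with $W(t)=1+t$, and Lemma 3(a) applies. □

*Proof of Proposition 2:* The density $u_{\gamma,1}$ charges $\{|z|>R\}$ only if $|\gamma|>R-1$. This gives the tail bound.

Choose $\gamma(x)\perp x$ with $|\gamma(x)|=r^{1-m/2}$, so that $w_{\gamma(x)}=4d\,r^{2m-2}$. A proposal from $u_{\gamma(x),1}$ increases the radius by $(\frac12+o(1))r^{1-m}$, and increases $U$ by $m/2+o(1)$. Such proposals contribute $(2de^{-m/2}+o(1))r^{m-1}$ to the mean of $(|y|\wedge2r)-r$.

For $Z\sim\mathcal N_1$, concavity of $t^m$ gives $1-\alpha(x,x+Z)\le mr^{m-1}|Z|$. So

$$\mathbb E\big[\alpha(x,x+Z)\big((|x+Z|\wedge2r)-r\big)\big]\ge\mathbb E\big[(\alpha(x,x+Z)-1)\langle\hat x,Z\rangle\big]-\mathbb E(Z_1-r)_+\ge-(md+o(1))r^{m-1}.$$

Since $2e^{-m/2}>1>m$, (13) holds with $W(t)=1+t$. Lemma 3(a) applies. □

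*Proof of Proposition 3:* Put $p=d+\nu>2$ and $D=1+(d-1)\kappa$. The inequality $\nu>(d-1)(\kappa-1)$ says that $p>D$. We have

$$\nabla U=\frac pr\hat x+O(r^{-3}),\qquad\nabla^2U=\frac p{r^2}(I-2\hat x\hat x^\top)+O(r^{-4}),\qquad\nabla^3U=O(r^{-3}).$$

The largest value of $\operatorname{tr}\Sigma/\langle\hat x,\Sigma\hat x\rangle$ is $D$. It is attained at

$$\Sigma(x)=a\hat x\hat x^\top+\kappa a(I-\hat x\hat x^\top).$$

So the left side of (7) equals $(D-2)/p$, and (7) is equivalent to $p>D$. In that case Theorem 3(iii) shows that the family is safe.

Now let $p\le D$, and use the covariance $\Sigma(x)$ at $x$. This is the covariance structure of the elliptic random walks of Georgiou et al. [11]. For $|z|\le r/2$ and fixed $s$,

$$\alpha(x,x+z)=1-\frac pr\langle\hat x,z\rangle_++O\Big(\frac{1+|z|^2}{r^2}\Big),$$

$$|x+z|^s-r^s=sr^{s-1}\langle\hat x,z\rangle+\frac s2r^{s-2}\big(|z|^2+(s-2)\langle\hat x,z\rangle^2\big)+O(r^{s-3}|z|^3).$$

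Under $N(0,\Sigma(x))$, the integral of the product of these expressions over $|z|\le r/2$ is

$$\frac{as}2r^{s-2}(D+s-2-p)+O(r^{s-3}).$$

The region $|z|>r/2$ has probability $O(e^{-cr^2})$. Take $W(t)=t^2-t^{3/2}$ for $t\ge4$, and $W=8$ on $[0,4]$. The left side of (13) minus the right side is then

$$a(D-p)\big(1-\tfrac34r^{-1/2}\big)+\tfrac38ar^{-1/2}+O(1/r),$$

which is positive for large $r$. Lemma 3(b) applies. □

### 4.7 Proofs of Theorem 4 and Theorem 2(ii)

We use Karamata's theorem [5] in the following form. Let $F$ be positive, continuous and regularly varying of index $\beta$. Then $\int_r^\infty F\asymp rF(r)$ if $\beta<-1$, and $\int_1^rF\asymp rF(r)$ if $\beta>-1$.

*Proof of Theorem 4:* Sufficiency is Theorem 3(v). Suppose that the moment is infinite. Then $p_\infty=\lim p(r)$ lies in $[d,2d+2]$, so $\nabla U=O(1/r)$.

For large $r$, put $h=f$ if $p_\infty=2d+2$, and $h(r)=r^{-2d-2}$ otherwise. Extend $h$ to a positive nonincreasing $C^1$ function on $[0,\infty)$. Then $-rh'/h\to2d+2$ and $\int^\infty r^{2d+1}h=\infty$. For large $r$,

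$$\alpha(x,y)=1\ \text{ if }|y|\le r,\qquad\alpha(x,y)\ge h(|y|)/h(r)\ \text{ if }|y|>r.\tag{16}$$

We first construct a function which increases on average under an infinitely wide proposal. Put

$$\Omega(r)=\operatorname{Vol}B(0,r),\qquad T(r)=\int_{|y|>r}h(|y|)\,dy,\qquad G=\frac1{\Omega h+T},\qquad w=-h'G^2.$$

Since $(\Omega h+T)'=\Omega h'$, we have

$$w\Omega=G',\qquad wT=-(hG)'.$$

Let $\eta=1/(8d)$, $\chi(t)=1-(1+t)^{-\eta}$ and $W(r)=1+\int_0^r\chi w$. Karamata's theorem gives

$$T\asymp r^dh,\qquad hG\asymp r^{-d},\qquad w\asymp r^{-2d-1}/h,\qquad W\asymp r^{-2d}/h.\tag{17}$$

The function $r^{-2d-1}/h$ eventually increases to infinity, so $\sup_{t\le r}W'(t)\le CW(r)/r$. Also $\int^\infty r\,dr/W(r)=\infty$, which means that $\sum1/W(\sqrt k)=\infty$.

By Fubini's theorem and the monotonicity of $\chi$,

$$\begin{aligned}\int\big(h(r)\wedge h(|y|)\big)\big(W(|y|)-W(r)\big)\,dy&=\int_r^\infty\chi wT-h(r)\int_0^r\chi w\Omega\\&\ge\big(\chi(2r)-\chi(r)\big)h(2r)G(2r)\ \ge\ cr^{-d-\eta}.\end{aligned}\tag{18}$$

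Indeed, the first integral on the right is at least $\chi(r)(hG)(r)+(\chi(2r)-\chi(r))(hG)(2r)$, and the subtracted term is at most $\chi(r)(hG)(r)$.

By (17), we can fix $A\ge1$ so that $\int_{|y|>\rho}h(|y|)W(|y|)\,dy\le AW(\rho)T(\rho)$ for large $\rho$. For $\rho\ge r$, the lower bound in (18) therefore persists when $W(|y|)-W(r)$ is replaced by

$$F(y)=W_\rho(|y|)-W(r).$$

Note that $F\le0$ for $|y|\le r$, and $0\le F\le AW(|y|)$ for $|y|>r$.

At $x$, use the scale $\sigma=r^{1+1/(2d)}$, and use $\sigma=1$ when $r<1$. The ratio $\mathcal N_\sigma(y-x)/\mathcal N_\sigma(0)$ is at most $1$. For $|y|>r$ it is at least $1-2(|y|/\sigma)^{1/2}$. By (16)–(18),

$$\begin{aligned}\int F(y)\alpha(x,y)\mathcal N_\sigma(y-x)\,dy&\ge\frac{\mathcal N_\sigma(0)}{h(r)}\Big[cr^{-d-\eta}-C\sigma^{-1/2}\int_{|y|>r}|y|^{1/2-2d}dy\Big]\\&\ge\frac{\mathcal N_\sigma(0)}{h(r)}\big[cr^{-d-\eta}-Cr^{-d-2\eta}\big]\\&\ge cr^{-1/2-\eta}W(r).\end{aligned}$$

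The fixed component $\mathcal N_1$ contributes at least $-C\sup_{t\le r}W'(t)\ge-CW(r)/r$. These constants do not depend on $\rho$. Since $\frac12+\eta<1$, (12) holds, and Lemma 3(b) shows that the family is not safe. □

*Proof of Theorem 2(ii):* The function $v\phi'(v)/\phi(v)$ is nonnegative and eventually monotone. A positive limit would imply (3), so it decreases to zero. Put $\lambda(t)=\log\phi(e^{4t})$ for large $t$, and extend $\lambda$ to the left along a tangent line. Then $\lambda$ is concave and nondecreasing, $\lambda'\to0$, and $\int^\infty e^{-\lambda}=\infty$.

In Example 4, take $f(r)$ proportional to $r^{-2d-2}e^{-\lambda(\log r)}$ for $r\ge1$, and constant on $[0,1]$. This target is regular radial, and its moment of order $d+2$ is infinite. By Theorem 4, the family is not safe.

On the other hand, Lemma 2 applies. With the constant $c$ of (10), the function $V=1+v(|x|)/c$ satisfies

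$$P_\gamma V\le V-\phi(r^4)\le V-\phi(V)$$

for large $r$. Since $\pi V\asymp r^{-2d}$, the function $\pi V$ is bounded and integrable. By Lemma 1, the family has simultaneous drift at rate $\phi$. □

## References

[1] C. Andrieu and E. Moulines. On the ergodicity properties of some adaptive MCMC algorithms. *Ann. Appl. Probab.*, 16:1462–1505, 2006.

[2] C. Andrieu, V.B. Tadić, and M. Vihola. On the stability of some controlled Markov chains and its applications to stochastic approximation with Markovian dynamic. *Ann. Appl. Probab.*, 25:1–45, 2015.

[3] Y.F. Atchadé and G. Fort. Limit theorems for some adaptive MCMC algorithms with subgeometric kernels. *Bernoulli*, 16:116–154, 2010.

[4] Y. Bai, G.O. Roberts, and J.S. Rosenthal. On the Containment condition for adaptive Markov chain Monte Carlo algorithms. *Adv. Appl. Stat.*, 21:1–54, 2011. Numbering follows the version of July 2010.

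[5] N.H. Bingham, C.M. Goldie, and J.L. Teugels. *Regular Variation*. Cambridge University Press, 1987.

[6] A. Brown and J.S. Rosenthal. Upper and lower bounds on the subgeometric convergence of adaptive Markov chain Monte Carlo. arXiv:2411.17084.

[7] A. Chotard. Ergodicity of an adaptive MCMC sampler under a probability bound. arXiv:2602.06568, 2026.

[8] R.V. Craiu, L. Gray, K. Łatuszyński, N. Madras, G.O. Roberts, and J.S. Rosenthal. Stability of adversarial Markov chains, with an application to adaptive MCMC algorithms. *Ann. Appl. Probab.*, 25:3592–3623, 2015.

[9] R. Douc, G. Fort, E. Moulines, and P. Soulier. Practical drift conditions for subgeometric rates of convergence. *Ann. Appl. Probab.*, 14:1353–1377, 2004.

[10] G. Fort and E. Moulines. V-subgeometric ergodicity for a Hastings–Metropolis algorithm. *Statist. Probab. Lett.*, 49:401–410, 2000.

[11] N. Georgiou, M.V. Menshikov, A. Mijatović, and A.R. Wade. Anomalous recurrence properties of many-dimensional zero-drift random walks. *Adv. Appl. Probab.*, 48A:99–118, 2016.

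[12] H. Haario, E. Saksman, and J. Tamminen. An adaptive Metropolis algorithm. *Bernoulli*, 7:223–242, 2001.

[13] S.F. Jarner and E. Hansen. Geometric ergodicity of Metropolis algorithms. *Stoch. Process. Appl.*, 85:341–361, 2000.

[14] S.F. Jarner and G.O. Roberts. Convergence of heavy-tailed Monte Carlo Markov chain algorithms. *Scand. J. Statist.*, 34:781–815, 2007.

[15] K.L. Mengersen and R.L. Tweedie. Rates of convergence of the Hastings and Metropolis algorithms. *Ann. Statist.*, 24:101–121, 1996.

[16] R. Pemantle and J.S. Rosenthal. Moment conditions for a sequence with negative drift to be uniformly bounded in $L^r$. *Stoch. Process. Appl.*, 82:143–155, 1999.

[17] G.O. Roberts and J.S. Rosenthal. Coupling and ergodicity of adaptive Markov chain Monte Carlo algorithms. *J. Appl. Probab.*, 44:458–475, 2007.

[18] G.O. Roberts and R.L. Tweedie. Geometric convergence and central limit theorems for multidimensional Hastings and Metropolis algorithms. *Biometrika*, 83:95–110, 1996.

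[19] J.S. Rosenthal and J. Yang. Ergodicity of combocontinuous adaptive MCMC algorithms. *Methodol. Comput. Appl. Probab.*, 20:535–551, 2018.

[20] E. Saksman and M. Vihola. On the ergodicity of the adaptive Metropolis algorithm on unbounded domains. *Ann. Appl. Probab.*, 20:2178–2203, 2010.

[21] L. Tierney. Markov chains for exploring posterior distributions. *Ann. Statist.*, 22:1701–1762, 1994.

[22] M. Vihola. On the stability and ergodicity of adaptive scaling Metropolis algorithms. *Stoch. Process. Appl.*, 121:2839–2860, 2011.
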